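\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\Vol}{Vol}
\allowdisplaybreaks

\begin{document}

\title{On the Ice-Wine Problem: A Short Achievability Proof
from One Random Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ice-Wine problem, the receiver of a two-user Gaussian Multiple
Access Channel (MAC) decodes a linear combination of the codewords.
For equal average power constraints and shared dithers,
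Ghasemi-Goojani and Behroozi found a rate region in which a non-integer
combination can be decoded. Their proof relies on the existence of
chains of lattices that are good for both quantization and coding. We
give a short, self-contained proof of their theorem, including the
existence of the lattices. The whole chain is built from one random
vector. One first-moment count, made along the chords of a ball,
controls both the transmit powers and the error probability. We also
recover their region for the Gaussian two-way relay channel when the
downlink signal-to-noise ratios are at least that of the uplink.
\end{abstract}

\section{Introduction}

Nested lattice codes attain the capacity of the Gaussian channel
\cite{EZ}. They also let a receiver decode a combination of several
codewords without decoding any one of them. The basic example is the
Gaussian MAC
\begin{equation}
Y=X_1+X_2+Z,\qquad Z\sim\mathcal N(0,NI_n),
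\label{eq:mac}
\end{equation}
with power constraints $\frac1n\E\|X_i\|^2\le P$, where $P,N>0$ and
$\SNR=P/N$. Decoding a linear combination of the codewords over this
channel is known as the Ice-Wine problem. Nazer and Gastpar \cite{NG}
and Wilson et al.\ \cite{WNPS} showed that the sum modulo a lattice
can be decoded at rates below $\frac12\log(\frac12+\SNR)$.

Ghasemi-Goojani and Behroozi \cite[Theorem~1]{GB} weight the second
codeword by a number $\alpha\in[0,1]$. With
\[
s=(1-\alpha)^2P+\alpha^2N,
\]
their region $\cR_1(\alpha)$ consists of the pairs satisfying
\begin{equation}
0\le R_1\le\frac12\log\frac{P}{s},\qquad
0\le R_2\le\frac12\log\frac{\alpha^2P}{s}.
\label{eq:region}
\end{equation}
At $\alpha=P/(P+N)$ the first bound is the single-user capacity. These
rates also arise from the independent, more general scheme of Zhu and
Gastpar \cite{ZG}.

In both papers the algebra of the scheme is brief. The difficult part,
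the existence of suitable nested lattices, is taken from earlier work.
The original existence proofs \cite{EZ,ELZ,NCL} go through lattices
that are good for covering and through error exponents. Ordentlich and
Erez \cite{OE} gave a much simpler proof, which lifts subcodes of a
random linear code by Construction~A and analyzes quantization and
coding separately. Qi, Feng and Huang \cite{QFH} simplified the
point-to-point case further, again by way of nested linear codes. More
recently, Ordentlich \cite{O} showed that a first moment and Jensen's
inequality suffice to bound both the distortion and the error
probability of a random lattice.

Here we prove the theorem of \cite{GB} from first principles. We use
lattices made of parallel layers, each shifted from the previous one
by the same random vector. They come from classical proofs of the
Minkowski--Hlawka theorem \cite{DR,R}. Our observation is that keeping
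every $m$th layer gives a sublattice which is again a random lattice of
this kind. One vector therefore produces the whole chain, and one
elementary count applies to every member. To pass from that count to
the transmit power we use Ordentlich's Jensen argument \cite{O}, which
we reproduce in full. The encoders and the decoder are those of
\cite{GB}.

Section~\ref{sec:lat} defines the lattices and proves the only lemma.
Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:twrc}
applies it to the two-way relay channel. Section~\ref{sec:con}
summarizes. Logarithms are to base two.

\section{Lattice Codes}\label{sec:lat}

\begin{defn}[Voronoi region]
Let $\Lambda\subset\R^n$ be a lattice of full rank. We write
$x\bmod\Lambda$ for the shortest vector in $x+\Lambda$, with ties
broken lexicographically, and put $\cQ_\Lambda(x)=x-(x\bmod\Lambda)$.
These shortest vectors form the \emph{Voronoi region} $\cV(\Lambda)$.
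It contains one point of each coset and has volume $\det\Lambda$. The
\emph{second moment} is $\sigma^2(\Lambda)=\frac1n\E\|D\|^2$, where
$D$ is uniform on $\cV(\Lambda)$.
\end{defn}

For such a $D$ and any fixed $v$, the vector $[v-D]\bmod\Lambda$ is
also uniform on $\cV(\Lambda)$, because $x\mapsto v-x$ preserves
volume on $\R^n/\Lambda$.

\begin{defn}[Layered lattices]
For $n\ge2$, $\Delta>0$ and $u$ in the torus $\R^{n-1}/n\Z^{n-1}$, put
$h=\Delta/n^{n-1}$ and
\[
\Gamma(u,\Delta)=\{(nz+ku,\;kh):z\in\Z^{n-1},\ k\in\Z\}.
\]
This lattice has determinant $\Delta$. The points with a given $k$
form its $k$th \emph{layer}.
\end{defn}

For a positive integer $m$, the layers with $m\mid k$ form the
sublattice $\Gamma(mu,m\Delta)$, of index $m$. If $u$ is uniform on the
torus, so is every nonzero integer multiple of $u$. Finally, if
$\Delta\le n^n$, then
\begin{equation}
\|x\|^2\le n^3\quad\text{for all }x\in\cV(\Gamma(u,\Delta)).
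\label{eq:crude}
\end{equation}
Indeed $h\le n$, so rounding to the nearest layer and then within that
layer moves each coordinate by at most $n/2$.

\begin{lem}\label{lem:count}
Let $u$ be uniform on the torus, and let $\cV$ be the Voronoi region of
$\Gamma=\Gamma(u,\Delta)$. Let $B$ be a closed ball about the origin
with radius in $(0,n/4]$, and put $\rho=\Vol(B)/\Delta$. Then
\begin{align}
\Pr\nolimits_u\{x\notin\cV\}&\le\rho+2^{1-n}
  \quad\text{for each }x\in B,\label{eq:in}\\
\E_u\Vol(\cV\setminus B)/\Delta&\le2/\rho.\label{eq:out}
\end{align}
\end{lem}

\begin{IEEEproof}
For $x\in B$, let $M(x)\ge1$ be the number of points of $x+\Gamma$ in
$B$. Layer $0$ contributes only $x$, since the diameter of $B$ is less
than $n$. For $k\ne0$ the shift $ku$ is uniform, so layer $k$
contributes on average
\[
n^{1-n}\int_{\R^{n-1}}\mathbf 1\{(y,x_n+kh)\in B\}\,dy .
\]
Sum over $k$ inside the integral. If the chord of $B$ above $y$ has
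length $\ell(y)$, it contains at most $\ell(y)/h+1$ of the points
$(y,x_n+kh)$. The chord lengths integrate to $\Vol(B)$, and the
relevant $y$ lie in a cube of side $n/2$. Hence
\begin{equation}
\E_u M(x)\le1+\rho+2^{1-n}.
\label{eq:mean}
\end{equation}

If $x\notin\cV$, then $x\bmod\Gamma$ is a second point of $x+\Gamma$
in $B$. Thus $\Pr_u\{x\notin\cV\}\le\E_u[M(x)-1]$, which gives
\eqref{eq:in}.

A coset meets $B$ exactly when its shortest vector lies in $B$. In
that case the weights $1/M$ of its points in $B$ add up to one.
Integrating over the cosets gives
\[
\Vol(\cV\cap B)=\int_B\frac{dx}{M(x)}.
\]
By Jensen's inequality and \eqref{eq:mean}, the mean of the right side
is at least $\Vol(B)/(\rho+2)=\Delta\rho/(\rho+2)$. Subtracting from
$\Vol(\cV)=\Delta$ gives \eqref{eq:out}.
\end{IEEEproof}

\section{The Scheme and Its Analysis}\label{sec:main}

Let $0<\alpha\le1$. We first describe the scheme of \cite{GB} for an
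arbitrary chain $\Lambda_1\subseteq\alpha\Lambda_2\subseteq\Lambda_c$,
and then choose the chain.

\emph{Encoding}: The codebooks are
\[
\cC_1=\Lambda_c\cap\cV(\Lambda_1),\qquad
\cC_2=\alpha^{-1}\Lambda_c\cap\cV(\Lambda_2).
\]
Their sizes are the indices of $\Lambda_1$ and $\alpha\Lambda_2$ in
$\Lambda_c$. The dithers $D_i$ are uniform on $\cV(\Lambda_i)$ and
known to all terminals. They are independent of each other, of the
messages and of $Z$. To send $V_i\in\cC_i$, user $i$ transmits
\[
X_i=[V_i-D_i]\bmod\Lambda_i .
\]
For every message, $X_i$ is uniform on $\cV(\Lambda_i)$ and so has
power $\sigma^2(\Lambda_i)$.

\emph{Decoding}: The receiver wants
\begin{equation}
T=[V_1+\alpha V_2-\alpha\cQ_{\Lambda_2}(V_2-D_2)]\bmod\Lambda_1,
\label{eq:T}
\end{equation}
which lies in $\Lambda_c$ by the nesting. It outputs
\[
\hat T=\cQ_{\Lambda_c}(\alpha Y+D_1+\alpha D_2)\bmod\Lambda_1 .
\]
Put $W(x)=(\alpha-1)x+\alpha Z$. The input to the quantizer equals
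\[
(X_1+D_1)+\alpha(X_2+D_2)+W(X_1).
\]
Since $X_i+D_i=V_i-\cQ_{\Lambda_i}(V_i-D_i)$, the first two terms add
up to a point of $T+\Lambda_1\subseteq\Lambda_c$. For every pair of
messages, therefore,
\begin{equation}
\Pr\{\hat T\ne T\}\le p:=\Pr\{W(X_1)\notin\cV(\Lambda_c)\}.
\label{eq:p}
\end{equation}

\emph{Lattices}: Fix numbers $a_1,a_2,a_c$ with
\begin{equation}
\begin{gathered}
0<a_1<P,\qquad a_2<\alpha^2P,\\
(1-\alpha)^2a_1+\alpha^2N<a_c<a_2\le a_1 .
\end{gathered}
\label{eq:a}
\end{equation}
They will be specified in the last step. Implied constants may depend
on them and on $\alpha,N$, and $n$ is taken large. For $j\in\{1,2,c\}$
let $B_j$ be the closed ball about the origin of radius
$\sqrt{na_j}\le n/4$. Put $\Delta=n^4\Vol(B_c)$, and for $i=1,2$ let
$m_i$ be the power of two with
\begin{equation}
n^3\le\frac{\Vol(B_i)}{m_i\Delta}<2n^3 .
\label{eq:m}
\end{equation}
As $\Vol(B_i)/\Delta=n^{-4}(a_i/a_c)^{n/2}$, we have
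$1\le m_2\le m_1$. So $m_2$ divides $m_1$, and
\begin{equation}
\frac1n\log m_i\longrightarrow\frac12\log\frac{a_i}{a_c}.
\label{eq:rate}
\end{equation}
Draw one uniform vector $u$ and define
\begin{gather*}
\Lambda_1=\Gamma(m_1u,m_1\Delta),\qquad
\alpha\Lambda_2=\Gamma(m_2u,m_2\Delta),\\
\Lambda_c=\Gamma(u,\Delta).
\end{gather*}
Then $\Lambda_1\subseteq\alpha\Lambda_2\subseteq\Lambda_c$ and
$|\cC_i|=m_i$. Lemma~\ref{lem:count} applies to each of these three
lattices. So does \eqref{eq:crude}, since their determinants are at
most $\Vol(B_1)\le n^n$.

\emph{Power}: Let $q_i$ be the fraction of the Voronoi region of
$\Gamma(m_iu,m_i\Delta)$ that lies outside $B_i$. By \eqref{eq:out} and
\eqref{eq:m}, $\E_u q_i\le2n^{-3}$. Using $\|x\|^2\le na_i$ inside the
ball and \eqref{eq:crude} outside it, we get
\begin{equation}
\begin{aligned}
\sigma^2(\Lambda_1)&\le a_1+n^2q_1,\\
\alpha^2\sigma^2(\Lambda_2)&\le a_2+n^2q_2 .
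\end{aligned}
\label{eq:power}
\end{equation}

\emph{Error probability}: For $x\in B_1$, the variable $\|W(x)\|^2$
has mean at most $n((1-\alpha)^2a_1+\alpha^2N)$ and variance
\[
4\alpha^2(1-\alpha)^2N\|x\|^2+2n\alpha^4N^2=O(n).
\]
By \eqref{eq:a} and Chebyshev's inequality,
\[
\tau:=\sup_{x\in B_1}\Pr\nolimits_Z\{W(x)\notin B_c\}=O(1/n).
\]
The law of $X_1$ and the lattice $\Lambda_c$ both depend on $u$.
However, for every $u$ the density of $X_1$ is at most
$1/(m_1\Delta)$. Hence
\[
p\le q_1+\tau+
\int_{B_1}\Pr\nolimits_Z\{W(x)\in B_c\setminus\cV(\Lambda_c)\}
\frac{dx}{m_1\Delta}.
\]
In this integral only $\Lambda_c$ depends on $u$. Average over $u$
with $x$ and $Z$ fixed, and apply \eqref{eq:in} to $\Lambda_c$ and
$B_c$, for which $\rho=n^{-4}$. Together with \eqref{eq:m}, this gives
\[
\E_u p\le2n^{-3}+\tau+2n^3(n^{-4}+2^{1-n})=O(1/n).
\]
We can therefore fix one $u$ for which
\[
n^2q_1+n^2q_2+p=O(1/n).
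\]
The error probability of the resulting chain tends to zero. By
\eqref{eq:a} and \eqref{eq:power}, both powers are at most $P$ for
large $n$.

\emph{Rates}: The region \eqref{eq:region} is nonempty exactly when
$s\le\alpha^2P$, which forces $\alpha>0$. Let $\epsilon>0$ be small.
\begin{itemize}
\item If $s<\alpha^2P$, take $a_1=P-\epsilon$, $a_2=\alpha^2a_1$ and
$a_c=s+\epsilon$.
\item If $s=\alpha^2P$ and $\alpha<1$, take $a_1=P-\epsilon$ and any
$a_c<a_2$ in the interval $(s-(1-\alpha)^2\epsilon,\,s)$.
\end{itemize}
In both cases \eqref{eq:a} holds, and $(a_1,a_2,a_c)\to(P,\alpha^2P,s)$
as $\epsilon\to0$. Letting $\epsilon\to0$ slowly enough with $n$, we
see from \eqref{eq:rate} that the rates converge to the upper bounds in
\eqref{eq:region}. In the remaining case, $\alpha=1$ and $N=P$, both
bounds are zero. There we take all three lattices to be
$\sqrt{12P}\,\Z^n$, so that both powers equal $P$ and $\hat T=T=0$.

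Finally, the power and error bounds hold for every pair of messages.
Any other pair of rates in \eqref{eq:region} is thus obtained by using
only $\min\{|\cC_i|,\lceil2^{nR_i}\rceil\}$ words of $\cC_i$. This
completes the proof of \cite[Theorem~1]{GB}, which we now state in
full.

\begin{thm}\label{thm:main}
Consider the Gaussian MAC \eqref{eq:mac}. Let $0\le\alpha\le1$ and
$(R_1,R_2)\in\cR_1(\alpha)$. There is a sequence of lattice chains
$\Lambda_1\subseteq\alpha\Lambda_2\subseteq\Lambda_c$ in $\R^n$, with
message sets in $\cC_1$ and $\cC_2$ whose rates tend to $R_1$ and
$R_2$, such that the dithered inputs satisfy
$\frac1n\E\|X_i\|^2\le P$ and the receiver recovers
\[
[V_1+\alpha V_2-\alpha\cQ_{\Lambda_2}(V_2-D_2)]\bmod\Lambda_1
\]
with error probability tending to zero, uniformly over the messages.
\end{thm}

Interchanging the users gives the corresponding statement for the
reflected region
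$\cR_2(\alpha)=\{(R_1,R_2):(R_2,R_1)\in\cR_1(\alpha)\}$.

\begin{rem}
The statement in \cite{GB} prints the middle lattice as
$\Lambda_2/\alpha$. This is a misprint for $\alpha\Lambda_2$, which is
the lattice used in the construction there. That construction starts
by assuming Rogers-good and Poltyrev-good lattices of second moment
$P$. These properties serve to obtain the rates, the power constraint
and the error bound, all of which we have proved directly.
\end{rem}

\begin{rem}
A proof through \cite{OE} needs a growing prime field, a random
generator matrix, estimates for the number of integer points in a ball,
a second-moment argument for quantization, a separate argument for
coding, and a theorem on mixtures of dither and noise. Here the count
\eqref{eq:mean} replaces all but the last of these. The last is
replaced by the bound on the density of $X_1$, a simple form of the
density comparison in \cite{EZ}.

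If one applied the argument of \cite{O} to Haar-random lattices, one
would need Siegel's mean value theorem, a way to nest the lattices, and
control of the far part of the Voronoi region. For layered lattices
these are, respectively, the chord count, the passage to every $m$th
layer, and the rounding bound \eqref{eq:crude}.
\end{rem}

\section{The Gaussian Two-Way Relay Channel}\label{sec:twrc}

The application in \cite[Theorem~2]{GB} also follows. Two users
exchange messages through a full-duplex relay, and all three terminals
share the dithers. The uplink is \eqref{eq:mac}, and each user hears
the relay over a Gaussian channel. We make the assumption on these
downlinks explicit.

\begin{thm}
If both downlinks have signal-to-noise ratio at least $P/N$, then the
closed convex hull of
\[
\bigcup_{0\le\alpha\le1}\bigl(\cR_1(\alpha)\cup\cR_2(\alpha)\bigr)
\]
is achievable for the Gaussian two-way relay channel.
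\end{thm}

\begin{IEEEproof}
Use the chain of Section~\ref{sec:main} for a fixed triple satisfying
\eqref{eq:a}. The relay decodes $T\in\cC_1$. Since
\[
a_c>(1-\alpha)^2a_1+\alpha^2N\ge\frac{a_1N}{a_1+N},
\]
the limiting rate $\frac12\log(a_1/a_c)$ of $\cC_1$ is below
$\frac12\log(1+P/N)$. By Shannon's coding theorem, one point-to-point
code carries $T$ reliably to both users in the next block. The delay
costs no rate as the number of blocks grows. As in \cite{GB}, the users
then compute
\begin{align*}
\alpha V_2&=[T-V_1]\bmod\alpha\Lambda_2,\\
V_1&=[T-\alpha V_2+\alpha\cQ_{\Lambda_2}(V_2-D_2)]\bmod\Lambda_1,
\end{align*}
where the first identity uses $\Lambda_1\subseteq\alpha\Lambda_2$.
Letting $\epsilon\to0$ as before gives $\cR_1(\alpha)$. Symmetry and
time sharing give the rest.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

We have given a self-contained proof of the rate region of
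Ghasemi-Goojani and Behroozi for the Ice-Wine problem. The three
lattices are one random layered lattice and two sublattices obtained by
discarding layers. The only average over lattices that the proof
computes is the mean number of points in a ball.

\begin{thebibliography}{99}

\bibitem{GB}
S.~Ghasemi-Goojani and H.~Behroozi, ``On the Ice-Wine problem:
Recovering linear combination of codewords over the Gaussian multiple
access channel,'' arXiv preprint, Aug.\ 2014.

\bibitem{EZ}
U.~Erez and R.~Zamir, ``Achieving $\frac12\log(1+\SNR)$ on the AWGN
channel with lattice encoding and decoding,'' \emph{IEEE Trans.\ Inf.\
Theory}, vol.~50, no.~10, pp.~2293--2314, 2004.

\bibitem{NG}
B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference
through structured codes,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~57,
no.~10, pp.~6463--6486, 2011.

\bibitem{WNPS}
M.~P. Wilson, K.~Narayanan, H.~D. Pfister, and A.~Sprintson, ``Joint
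physical layer coding and network coding for bidirectional relaying,''
\emph{IEEE Trans.\ Inf.\ Theory}, vol.~56, no.~11, 2010.

\bibitem{ZG}
J.~Zhu and M.~Gastpar, ``Asymmetric compute-and-forward with CSIT,'' in
\emph{Int.\ Zurich Seminar on Communications}, 2014, arXiv:1401.3189.

\bibitem{ELZ}
U.~Erez, S.~Litsyn, and R.~Zamir, ``Lattices which are good for
(almost) everything,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~51,
no.~10, 2005.

\bibitem{NCL}
W.~Nam, S.-Y. Chung, and Y.~H. Lee, ``Nested lattice codes for Gaussian
relay networks with interference,'' \emph{IEEE Trans.\ Inf.\ Theory},
vol.~57, no.~12, 2011.

\bibitem{OE}
O.~Ordentlich and U.~Erez, ``A simple proof for the existence of `good'
pairs of nested lattices,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~62,
no.~8, 2016, arXiv:1209.5083.

\bibitem{QFH}
R.~Qi, C.~Feng, and Y.-C. Huang, ``A simpler proof for the existence of
capacity-achieving nested lattice codes,'' in \emph{IEEE Information
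Theory Workshop}, 2017.

\bibitem{O}
O.~Ordentlich, ``The Voronoi spherical CDF for lattices and linear
codes: New bounds for quantization and coding,'' arXiv:2506.19791,
2025.

\bibitem{DR}
H.~Davenport and C.~A. Rogers, ``Hlawka's theorem in the geometry of
numbers,'' \emph{Duke Math.\ J.}, vol.~14, pp.~367--375, 1947.

\bibitem{R}
C.~A. Rogers, ``Mean values over the space of lattices,'' \emph{Acta
Math.}, vol.~94, pp.~249--287, 1955.

\end{thebibliography}

\end{document}
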